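\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Bootstrapping Arbitrary Statistics from Unstable Autoregressive Processes without Moment Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In non-stationary autoregressions the $m$ out of $n$ bootstrap has been justified for one statistic and one configuration of roots at a time. We show that, when residuals are drawn without replacement, it is valid for every measurable statistic and every $m=o(n)$. The result holds uniformly over non-explosive vector AR($p$) processes. The innovations must be free of drift and have finite Fisher information, but they need no moments and no domain of attraction. The error is of order $\sqrt{m/n}$, which no method can improve, and the Fisher information condition is necessary. The proof shows that $o(n/m)$ bootstrap series are close in total variation to independent copies of the true series.
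\end{abstract}

\section{Introduction}
Let $\{X_t\}$ be the $d$-dimensional autoregressive process
\begin{align}\label{model}
X_t=\Phi_1X_{t-1}+\cdots+\Phi_pX_{t-p}+\epsilon_t,\qquad t=1,\ldots,n,
\end{align}
where $X_t=0$ for $t\le0$ and the innovations $\epsilon_t$ are i.i.d.\ with law $F$. The process is unstable when $\det(I-\Phi_1z-\cdots-\Phi_pz^p)$ has zeros on the unit circle and none inside it. Limiting distributions in this model depend on the position and multiplicity of the roots and on the tails of $F$; see Chan and Wei (1988), Knight (1989), Davis, Knight and Liu (1992), Caner (1998), Chan and Zhang (2012), and She and Ling (2020).

A common way around these distributions is to resample $m=o(n)$ residuals. Datta (1996) and Heimann and Kreiss (1996) justify this for least squares in the AR(1) model. Under infinite variance, Davis and Wu (1997) treat M-estimates in stationary models. Zarepour and Knight (1999), Jach and Kokoszka (2004), and Moreno and Romo (2012) treat a single unit root. Sohrabi and Zarepour (2016) study M-estimates at a double unit root, and confine themselves to AR(2) because the general limit is too complicated. Their companion paper (2015) sketches the unstable scalar AR($p$) case. Each of these arguments concerns a particular statistic, whose limit is derived again under resampling. Barigozzi, Cavaliere and Trapani (2021) point out that the heavy-tailed results have no multivariate counterpart.

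For stationary mixing sequences no such case-by-case work is needed, since subsampling is valid for any statistic with a limit law (Politis and Romano, 1994; see also Bickel, G\"otze and van Zwet, 1997). That theorem rests on the fact that blocks of the data are nearly independent copies of a shorter series. This is false for unstable processes, and extensions such as Romano and Wolf (2001) have to use properties of the statistic.

We prove a theorem of the same generality for \eqref{model}. Let $X_1^*,\ldots,X_m^*$ be generated from an M-estimate and from $m=o(n)$ of its residuals, drawn without replacement. Then, for every sequence of measurable statistics $T_m$,
\begin{align}\label{main}
\sup_x\big|P^*\big(T_m(X_1^*,\ldots,X_m^*)\le x\big)-P\big(T_m(X_1,\ldots,X_m)\le x\big)\big|=O_P\big(\sqrt{m/n}\big).
\end{align}
The bound is uniform over statistics and over all non-explosive coefficients. It covers repeated, complex and near-unit roots and cointegration of any order. The tails of $F$ may differ between directions and need not be regularly varying. The M-estimate only generates the series, so $T_m$ may be a least squares or LAD estimate, a cointegration rank statistic, or an estimate computed after model selection. To our knowledge, \eqref{main} is new even for a Gaussian random walk.

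Section 2 shows that the self-normalized M-estimate is uniformly tight and, with high probability, a Lipschitz function of the innovations. Section 3 proves \eqref{main}. Section 4 shows that the rate cannot be improved and that finite Fisher information is necessary.

\section{Asymptotic Theory for M-Estimates in Unstable Vector AR($p$) Processes with Arbitrary Tails}
Put $q=dp$, $\Phi=(\Phi_1,\ldots,\Phi_p)$ and $x_t=(X_{t-1}^T,\ldots,X_{t-p}^T)^T$, so that $X_t=\Phi x_t+\epsilon_t$. Let $A$ be the $q\times q$ companion matrix, and let $\Pi_j$ consist of the first $d$ columns of $A^{j-1}$. For a sequence $y=(y_s)$ in $\R^d$ define
$$x_t(y)=\sum_{s<t}\Pi_{t-s}y_s,\qquad G_n(y)=\sum_{t=1}^nx_t(y)x_t(y)^T .$$
Then $x_t=x_t(\epsilon)$, and we write $G_n=G_n(\epsilon)$. Fix $c_0\ge0$ and let
$$\mathcal P_n=\{\Phi:\text{ all eigenvalues of $A$ have modulus at most }1+c_0/n\}.$$
All constants, all $O_P$ and $o_P$ terms, and the phrase ``for large $n$'' are uniform over $\Phi\in\mathcal P_n$. We use $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\preceq$ for the order on symmetric matrices.

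\begin{assumption}
(A1) $F$ has a weakly differentiable density $f$ with $I(F)=\int|\nabla f|^2/f<\infty$.
\end{assumption}
\begin{assumption}
(A2) There is a constant $C$ such that, for all $d\times d$ matrices $M$ with $\|M\|\le1$,
$$\big|\E\,[M\epsilon_11(|M\epsilon_1|\le1)]\big|\le C\,\E\min(|M\epsilon_1|^2,1).$$
\end{assumption}
\noindent Assumption A2 excludes a drift. It holds for every symmetric $F$. It holds under A1 if $F$ has mean zero and finite variance, since the left side is then $O(\|M\|^2)$ and the expectation on the right is at least $c\|M\|^2$. For $d=1$, Karamata's theorem shows that it holds in the domain of attraction of a stable law with index $\alpha<1$, or with $1<\alpha\le2$ and mean zero.

The $i$th row of the M-estimate $\hat\Phi$ minimizes $\sum_{t=1}^n\rho(X_{t,i}-\beta^Tx_t)$ over $\beta\in\R^q$. The loss function is subject to the following conditions.
\begin{assumption}
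(A3) $\psi=\rho'$ is bounded, and $\psi'$ is positive and Lipschitz.
\end{assumption}
\begin{assumption}
(A4) $\E\psi(\epsilon_{1,i})=0$ for $i=1,\ldots,d$.
\end{assumption}
\noindent An example is $\rho(x)=\sqrt{1+x^2}$ with $F$ symmetric. These conditions imply that $\psi'$ is bounded and that $\psi$ takes both signs. Hence $\hat\Phi$ exists and is unique when $G_n$ is nonsingular. Otherwise we put $\hat\Phi=0$.

We shall twice use the Vapnik--Chervonenkis (VC) inequality (Vershynin, 2018, Section 8.3). If $\mathcal D$ is a countable class of sets of VC dimension at most $V\ge1$, and $P_k$ is the empirical measure of $k$ independent draws from $P$, then
\begin{align}\label{VC}
\E\sup_{D\in\mathcal D}|P_k(D)-P(D)|\le C\sqrt{V/k}.
\end{align}

The roots enter only through the next lemma. The device of raising them to a power appears in Chen, Kane, Price and Song (2016). Let $\mathcal S$ be the space of real sequences $(y_t)_{t\ge1}$ that solve the linear recursion with characteristic polynomial $\det(zI-A)$. It contains all sequences $v^TA^{t-1}w$.

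\begin{lemma}\label{L1}
There is $\kappa=\kappa(q,c_0)$ such that, for all $y\in\mathcal S$ and $q\le s<t\le n$,
$$y_t^2\le\frac\kappa t\sum_{j<t}y_j^2,\qquad \sum_{j\le t}y_j^2\le(t/s)^\kappa\sum_{j\le s}y_j^2 .$$
\end{lemma}
\begin{proof}
Let $\lambda_1,\ldots,\lambda_q$ be the eigenvalues of $A$, and let $1\le r\le(t-1)/q$ be an integer. Since $\prod_i(z-\lambda_i)$ divides $\prod_i(z^r-\lambda_i^r)$, we have $y_t=\sum_{i=1}^qc_{i,r}y_{t-ir}$ with $|c_{i,r}|\le\binom qie^{c_0}$. Thus $y_t^2\le4^qe^{2c_0}\sum_iy_{t-ir}^2$. Now sum over $r$. There are at least $t/(2q)$ values of $r$, and each index $j<t$ occurs at most $q$ times. This gives the first inequality. The second follows from $\prod_{j=s+1}^t(1+\kappa/j)\le(t/s)^\kappa$.
\end{proof}

We next need a substitute for the norming constants of a domain of attraction. Let $\tilde\epsilon=\epsilon_1-\epsilon_2$. For every integer $\ell>d$ there is a positive definite matrix $\Sigma=\Sigma_\ell$ such that
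\begin{align}\label{scatter}
\ell\,\E\frac{ww^T}{1+|w|^2}=I_d,\qquad w=\Sigma^{-1/2}\tilde\epsilon .
\end{align}
Indeed, $\Sigma/(\ell-d)$ is the multivariate $t$ scatter functional of $\tilde\epsilon$ with $\ell-d$ degrees of freedom. It exists for every law that gives no mass to proper subspaces (Dudley, Sidenko and Wang, 2009).

\begin{lemma}\label{L2}
Let $M=\Sigma^{-1/2}$. Under A1 and A2, for large $\ell$,
$$\Sigma\succeq c\ell I_d,\qquad \E\min(|M\epsilon_1|^2,1)\le C/\ell,\qquad \big|\E\,[M\epsilon_11(|M\epsilon_1|\le1)]\big|\le C/\ell .$$
\end{lemma}
\begin{proof}
The trace of \eqref{scatter} gives $\E\min(|w|^2,1)\le2d/\ell$. Choose $r$ such that $\E[\tilde\epsilon\tilde\epsilon^T1(|\tilde\epsilon|\le r)]$ is positive definite and $P(|\epsilon_2|\le r)\ge1/2$. Then
$$\Sigma/\ell\succeq\tfrac12\E[\tilde\epsilon\tilde\epsilon^T1(|\tilde\epsilon|\le r)]-r^2P(|w|>1)I_d\succeq cI_d .$$
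On the event $|\epsilon_2|\le r$, which is independent of $\epsilon_1$, we have $\min(|M\epsilon_1|^2,1)\le2\min(|w|^2,1)+2r^2/(c\ell)$. This proves the second bound, and A2 gives the third.
\end{proof}

Fix an integer $b$ and take $\ell=[n/(3b)]$. Call $y\in\R^d$ \emph{large} if $|\Sigma^{-1/2}y|>1$. Let $\mathcal L$ be the set of times at which $\epsilon_t$ is large, and write
$$g_t=\epsilon_t1(t\in\mathcal L),\qquad \xi_t=\epsilon_t-g_t,\qquad R_s=\sum_{j=1}^s\Pi_j\Sigma\Pi_j^T,\qquad \Gamma=R_n+G_n(g).$$
The matrix $R_s$ is nonsingular for $s\ge p$. The normalization $\Gamma$ is random, but it depends only on the large innovations. With constants depending on $b$, and for $t\le n$,
\begin{align}\label{three}
\sum_{j=1}^n|R_n^{-1/2}\Pi_j|^2\le\frac Cn,\qquad P(t\in\mathcal L)\le\frac Cn,\qquad \E|R_n^{-1/2}x_t(\xi)|^2\le\frac Cn .
\end{align}
The first two bounds are immediate from Lemma \ref{L2}. For the third, note that $\sum_{j\le n}|R_n^{-1/2}\Pi_j\Sigma^{1/2}|^2=q$. So $R_n^{-1/2}x_t(\xi)$ has total variance at most $q\E|M\xi_1|^2$ and squared mean at most $nq|\E M\xi_1|^2$, and both are $O(1/n)$.

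Put $u_t=\Gamma^{-1/2}x_t$. The lower bound in the next lemma uses the small-ball method of Koltchinskii and Mendelson (2015), applied to blocks of time as in Simchowitz et al.\ (2018).

\begin{lemma}\label{L3}
Assume A1 and A2. For every $\gamma>0$ there are $b$ and $K_0\ge1$ such that, for large $n$, with probability at least $1-\gamma$,
\begin{align}\label{gram}
\sum_{t=1}^nu_tu_t^T\succeq K_0^{-1}I_q,\qquad \sum_{t=1}^n|u_t|^2\le K_0 .
\end{align}
Moreover, $\sum_{t\in\mathcal L}|u_t|=o_P(1)$.
\end{lemma}
\begin{proof}
For $v\in\R^q$ and $\eta\in(\R^d)^{3\ell}$, let $\nu_v(\eta)$ be the distance in $\R^{3\ell}$ from $(v^Tx_t(\eta))_{t\le3\ell}$ to the restriction of $\mathcal S$. Then $\nu_v(\eta)^2$ is a nonnegative quadratic form in $v$ for fixed $\eta$, and in $\eta$ for fixed $v$. Cut the first $3b\ell$ innovations into consecutive blocks $\eta^{(1)},\ldots,\eta^{(b)}$ of length $3\ell$. On each block, the contribution of earlier innovations to $v^Tx_t$ belongs to $\mathcal S$. Hence
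\begin{align}\label{blocks}
v^TG_nv\ge\sum_{i=1}^b\nu_v(\eta^{(i)})^2 .
\end{align}

Suppose first that $\eta$ has a single nonzero entry $y$, at a position $s\in(\ell,2\ell]$. Let $a=(v^Tx_t(\eta))_{t\le3\ell}$, and let $h$ be the nearest element of $\mathcal S$. Since $a_t=0$ for $t\le\ell$, we have $\sum_{t\le\ell}h_t^2\le\nu_v(\eta)^2$. Lemma \ref{L1} gives $|h|\le3^{\kappa/2}\nu_v(\eta)$, and so $|a|\le(1+3^{\kappa/2})\nu_v(\eta)$. Therefore
\begin{align}\label{spike}
\nu_v(\eta)^2\ge c\,y^T\Lambda y,\qquad \Lambda=\sum_{j\le\ell}\Pi_j^Tvv^T\Pi_j .
\end{align}

Now let $v\ne0$, $\tilde\eta=\eta^{(1)}-\eta^{(2)}$ and $\tau=\operatorname{tr}(\Lambda\Sigma)=v^TR_\ell v$. By \eqref{scatter}, the independent variables
$$\frac{\tilde\eta_s^T\Lambda\tilde\eta_s}{\tau(1+|\Sigma^{-1/2}\tilde\eta_s|^2)},\qquad \ell<s\le2\ell,$$
lie in $[0,1]$ and have mean $1/\ell$. By the Paley--Zygmund inequality their sum is at least $1/2$ with probability at least $1/8$.

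Multiplying the entries of $\tilde\eta$ by independent random signs does not change its law. With respect to these signs, $\nu_v^2$ has mean at least $c\sum_{\ell<s\le2\ell}\tilde\eta_s^T\Lambda\tilde\eta_s$ by \eqref{spike}, and its second moment is at most three times its squared mean. So it is at least half its mean with probability at least $1/12$. Combining the two estimates with the triangle inequality for $\nu_v$, we obtain $c_1=c_1(q,c_0)>0$ such that
$$P\big(\nu_v(\eta^{(1)})^2\ge c_1v^TR_\ell v\big)\ge1/192 .$$

The sets $\{\eta:\nu_v(\eta)^2-c_1v^TR_\ell v\ge0\}$ are defined by functions from a vector space of dimension at most $q^2$, so their VC dimension is at most $q^2$. By \eqref{VC} we can choose $b=b(\gamma,q)$ such that, with probability at least $1-\gamma/2$, each of these sets with rational $v$ contains some $\eta^{(i)}$. On this event \eqref{blocks} and Lemma \ref{L1} give
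$$G_n\succeq c_1R_\ell\succeq c_1(6b)^{-\kappa}R_n .$$
By \eqref{three} and Markov's inequality, $G_n(\xi)\preceq C_\gamma R_n$ with probability at least $1-\gamma/2$. Also $G_n\preceq2G_n(\xi)+2G_n(g)$ and $G_n(g)\preceq2G_n+2G_n(\xi)$. Thus each of $G_n$ and $\Gamma$ is bounded by a constant multiple of the other, which is \eqref{gram}.

For the last claim, $x_t(\xi)$ is independent of $\epsilon_t$ and $\Gamma\succeq R_n$. So \eqref{three} gives $\E\sum_{t\in\mathcal L}|\Gamma^{-1/2}x_t(\xi)|\le Cn^{-1/2}$. The set $\mathcal L$ has $O_P(1)$ points, and with probability $1-O(n^{-1/2})$ they are more than $\sqrt n$ apart. At the first of them $x_t(g)=0$. If $s<t$ are consecutive points, then $x_{s+j}(g)=A^{j-1}x_{s+1}(g)$ for $1\le j\le t-s$, and Lemma \ref{L1} yields
$$|\Gamma^{-1/2}x_t(g)|^2\le\frac\kappa{t-s}\sum_{j\le n}|\Gamma^{-1/2}x_j(g)|^2\le\frac{\kappa q}{\sqrt n}.$$
This completes the proof.
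\end{proof}

We regard $\hat H=(\hat\Phi-\Phi)\Gamma^{1/2}$ as a function of $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$. A few observations may carry most of the information, so the objective function need not be asymptotically quadratic. The following weaker properties are enough for the bootstrap.

\begin{proposition}\label{P1}
Assume A1--A4. For every $\gamma>0$ there are $b$ and $K$ such that, for large $n$ and each $\Phi\in\mathcal P_n$, there is a Borel set $\Omega\subset(\R^d)^n$ with $P(\epsilon\in\Omega)\ge1-\gamma$ and
\begin{enumerate}[(i)]
\item $\sum_t|u_t|^2\le K$ and $|\hat H|\le K$ on $\Omega$;
\item $|\hat H(\epsilon)-\hat H(\bar\epsilon)|\le K|\epsilon-\bar\epsilon|$ whenever $\epsilon,\bar\epsilon\in\Omega$ have the same large part $g$.
\end{enumerate}
In particular, $(\hat\Phi-\Phi)G_n^{1/2}=O_P(1)$.
\end{proposition}
\begin{proof}
We start from the event \eqref{gram} and remove $4d$ events, each of probability at most $\gamma+o(1)$. This suffices because $\gamma$ is arbitrary. Fix a row $i$, and put $z_t=\epsilon_{t,i}$ and $B=\sup|\psi|$. The $i$th row of $\hat H$ minimizes a strictly convex function of $h\in\R^q$ whose gradient is $-S(h)$, where
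$$S(h)=\sum_tu_t\psi(z_t-h^Tu_t).$$
Conditionally on $g$, the matrix $\Gamma$ is fixed, $u_t$ is predictable, and the $\epsilon_t$ with $t\notin\mathcal L$ are i.i.d. For these $t$, A4 and \eqref{three} give $|\E(\psi(z_t)\mid g)|\le C/n$ and $P(|z_t|>r\mid g)\le2P(|z_1|>r)$. Therefore
\begin{align}\label{stop}
\E\sum_{t\notin\mathcal L}|u_t|^2\,1\Big(\sum_{s\le t}|u_s|^2\le K_0\Big)1(|z_t|>r)\le2K_0P(|z_1|>r).
\end{align}

We choose constants $\delta,r,\theta,r',\lambda$, in this order, with $0<\delta<1/(2K_0)$. By \eqref{stop} and Lemma \ref{L3} there is $r$ such that, after removing one event,
\begin{align}\label{ea}
\sum_{t\in\mathcal L}|u_t|\le\delta,\qquad \sum_t|u_t|^21(|z_t|>r)\le\delta .
\end{align}
Given $\theta>0$, let $\mathcal T_0$ and $\mathcal T_1$ be the sets of $t\notin\mathcal L$ with $|u_t|\le\theta$ and $|u_t|>\theta$ respectively. The set $\mathcal T_1$ has at most $K_0/\theta^2$ points. By \eqref{stop} there is $r'$ such that, after removing a second event, $|z_t|\le r'$ for all $t\in\mathcal T_1$.

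We also use Theorem 1 of Abbasi-Yadkori, P\'al and Szepesv\'ari (2011). If $v_t\in\R^q$ are predictable, $\zeta_t$ are conditionally $B$-sub-Gaussian martingale differences, and $W=\delta I+\sum_tv_tv_t^T$, then with probability at least $1-\gamma$,
$$\Big|W^{-1/2}\sum_tv_t\zeta_t\Big|^2\le B^2\log\{\det(W/\delta)/\gamma^2\}.$$
Apply this given $g$, with $v_t=u_t1(t\in\mathcal T_0)$ and $\zeta_t=\psi(z_t)-\E(\psi(z_t)\mid g)$. For a unit vector $w$, write $y_t=w^Tu_t$ and $s_j=(\sum_{t\in\mathcal T_j}y_t^2)^{1/2}$. After removing a third event we have, for all $w$,
\begin{align}\label{ec}
\Big|\sum_{t\in\mathcal T_0}y_t\psi(z_t)\Big|\le\beta(s_0+\sqrt\delta)+\delta,\qquad \beta^2=B^2\log\{(1+K_0/\delta)^q/\gamma^2\}.
\end{align}
The final $\delta$ absorbs the conditional means, which contribute $O(n^{-1/2})$. Note that $\beta$ does not depend on $\theta$.

To prove (i), we bound $-w^TS(\lambda w)=-\sum_ty_t\psi(z_t-\lambda y_t)$ from below. The times in $\mathcal L$ contribute at least $-B\delta$.

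Choose $x_0,c_2>0$ with $\operatorname{sign}(x)\psi(x)\ge c_2$ for $|x|\ge x_0$. A time in $\mathcal T_1$ contributes at least $c_2|y_t|$ if $\lambda|y_t|\ge r'+x_0$. In any case it contributes at least $c_2|y_t|-(B+c_2)(r'+x_0)/\lambda$. For large $\lambda$, the total from $\mathcal T_1$ is thus at least $c_2s_1-\delta$.

For $t\in\mathcal T_0$, the quantity $y_t\{\psi(z_t)-\psi(z_t-\lambda y_t)\}$ is nonnegative and nondecreasing in $\lambda$. If $|z_t|\le r$ and $\lambda\ge1/\theta$, it is at least $ay_t^2/\theta$, where $a=\min_{|x|\le r+1}\psi'(x)$. By \eqref{ea} and \eqref{ec}, the total from $\mathcal T_0$ is at least
$$\frac a\theta(s_0-\sqrt\delta)_+^2-\beta(s_0+\sqrt\delta)-\delta .$$
Take $\theta=4a\delta/(\beta+c_2)^2$, so that $ax^2/\theta\ge(\beta+c_2)x-\delta$ for all $x$. Adding the three parts gives
$$-w^TS(\lambda w)\ge c_2(s_0+s_1)-(2\beta+c_2)\sqrt\delta-(B+3)\delta .$$
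Here $s_0^2+s_1^2\ge1/(2K_0)$ by \eqref{gram} and \eqref{ea}, while $\beta\sqrt\delta\to0$ as $\delta\to0$. For small $\delta$ the right side is therefore positive for all $w$. By convexity the minimizer has norm less than $\lambda$, which proves (i).

For (ii), \eqref{gram} and \eqref{ea} give $\sum_tu_tu_t^T1(|z_t|\le r)\succeq(2K_0)^{-1}I$. Since $\psi'$ is positive and continuous, the derivative of $-S$ is at least $c_3I$ on the ball $|h|\le\lambda$, for some $c_3>0$. Let bars refer to $\bar\epsilon$, and let $h$ and $\bar h$ be the two minimizers. Then $c_3|h-\bar h|\le|S(\bar h)-\bar S(\bar h)|$, and
\begin{align*}
S(\bar h)-\bar S(\bar h)&=\sum_tu_t\{\psi(z_t-\bar h^Tu_t)-\psi(\bar z_t-\bar h^T\bar u_t)\}\\
&\quad+\sum_t(u_t-\bar u_t)\{\psi(\bar z_t-\bar h^T\bar u_t)-\psi(\bar z_t)\}+\sum_t(u_t-\bar u_t)\psi(\bar z_t).
\end{align*}
The two sequences have the same $\Gamma$, so $u_t-\bar u_t=\Gamma^{-1/2}x_t(\Delta)$ with $\Delta=\epsilon-\bar\epsilon$. By \eqref{three}, $\sum_t|u_t-\bar u_t|^2\le C|\Delta|^2$. The Cauchy--Schwarz inequality then bounds the first two sums by $C|\Delta|$.

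By A4 and \eqref{three}, the random linear map $y\mapsto R_n^{-1/2}\sum_tx_t(y)\psi(z_t)$ has expected squared Frobenius norm at most $B^2n\sum_j|R_n^{-1/2}\Pi_j|^2\le C$. We remove a fourth event, on which this squared norm exceeds $C/\gamma$. Since $\bar\epsilon\in\Omega$, the third sum is then also at most a constant times $|\Delta|$.
\end{proof}

\section{Bootstrap Procedure}
The resampling scheme is as follows.
\begin{enumerate}[(i)]
\item Compute $\hat\Phi$ and the residuals $e_t=X_t-\hat\Phi x_t$, $t=1,\ldots,n$.
\item Draw $J_1,\ldots,J_m$ from $\{1,\ldots,n\}$ without replacement, and put $e_t^*=e_{J_t}$.
\item With zero initial values, generate $X_t^*=\hat\Phi x_t^*+e_t^*$, $t=1,\ldots,m$.
\end{enumerate}
Write $X^*=(X_1^*,\ldots,X_m^*)$. Let $P^*$ denote probability given the data, and let $Q_m$ be the true law of $(X_1,\ldots,X_m)$. More generally, we may draw $N=km$ indices without replacement and cut them into $k$ blocks. This gives $k$ series $X^{*1},\ldots,X^{*k}$.

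Step (ii) differs from the scheme of Sohrabi and Zarepour (2016) in two ways. First, they sample with replacement. This changes each $P^*$-probability by at most $m^2/n$, so it does not matter when $m=o(\sqrt n)$. Second, they subtract the mean residual $\bar e$, which must be avoided here. For Cauchy innovations, Proposition \ref{P1} gives $\bar e=n^{-1}\sum_t\epsilon_t+O_P(n^{-1/2})$, so the centered residuals estimate a random translate of $F$. In that case $\E^*\psi(e_1^*)$ does not tend to zero, contrary to their Lemma 1(ii).

The selected residuals are obtained from the corresponding innovations by a shift. Through $\hat\Phi$, this shift depends on all the innovations. The next lemma handles such shifts with a constant that does not depend on $N$. It is in the spirit of the anticipating change of variables of Ramer (1974) for Gaussian measures.

Call a map $U:(\R^d)^N\to(\R^q)^N$ \emph{predictable} if, for some ordering of $\{1,\ldots,N\}$, each component depends only on the coordinates that strictly precede it. A $d\times q$ matrix acts on $(\R^q)^N$ componentwise.

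\begin{lemma}\label{L4}
Assume A1. Let $U_1,U_2$ be predictable affine maps, possibly for different orderings, whose linear parts $L_1,L_2$ have operator norm at most $\delta$. Let $\mathcal Y$ be a Borel set on which $|U_1|\le\delta$ and $|U_2|\le\delta$. Let $\hat H:\mathcal Y\to\R^{d\times q}$ be $K$-Lipschitz with $|\hat H|\le K$. For $y\in\mathcal Y$, let $\Theta(y)$ be the solution $z$ of
$$z-\hat H(y)U_2(z)=y-\hat H(y)U_1(y).$$
If $Y$ has law $F^N$, then for every Borel set $D$,
$$P(Y\in\mathcal Y,\ \Theta(Y)\in D)\le F^N(D)+C\delta,$$
where $C$ depends only on $K$, $d$, $q$ and $I(F)$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small in terms of $K,d,q$. For $\lambda\in[0,2]$ put $\lambda_1=\min(\lambda,1)$ and $\lambda_2=(\lambda-1)_+$. For a fixed matrix $H$ with $|H|\le K$, let $z=\Psi_{\lambda,H}(y)$ solve
\begin{align}\label{path}
z-\lambda_2HU_2(z)=y-\lambda_1HU_1(y).
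\end{align}
By predictability, $HL_1$ and $HL_2$ are nilpotent. Hence $\Psi_{\lambda,H}$ is affine, and its linear part $(I-\lambda_2HL_2)^{-1}(I-\lambda_1HL_1)$ has determinant one. This linear part is within $C\delta$ of $I$ in operator norm.

Let $y\in\mathcal Y$. Since $(I-\lambda_2HL_2)(z-y)=\lambda_2HU_2(y)-\lambda_1HU_1(y)$, we have $|z-y|\le C\delta\le1$. So $z$ lies in
$$\mathcal Z=\{z:|U_1(z)|\le2\delta,\ |U_2(z)|\le2\delta\}.$$
Differentiating \eqref{path} now shows that the derivative of $\Psi_{\lambda,H}(y)$ with respect to $H$ has norm at most $C\delta$.

Put $\Theta_\lambda(y)=\Psi_{\lambda,\hat H(y)}(y)$, so that $\Theta_0$ is the identity and $\Theta_2=\Theta$. The preceding bounds give $|\Theta_\lambda(y)-\Theta_\lambda(y')|\ge(1-C\delta)|y-y'|$ on $\mathcal Y$. Thus $\Theta_\lambda$ is injective there. Extend $\hat H$ to a $K$-Lipschitz map on the whole space by Kirszbraun's theorem. At almost every $y\in\mathcal Y$, the derivative of $\Theta_\lambda$ is the linear part of $\Psi_{\lambda,\hat H(y)}$ plus a matrix of norm at most $C\delta$ and rank at most $dq$. Its determinant is therefore at least $1-C\delta$, whatever $N$ is. By the area formula, for Borel $\varphi\ge0$,
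\begin{align}\label{area}
\int_{\mathcal Y}\varphi(\Theta_\lambda(y))\,dy\le(1+C\delta)\int_{\mathcal Z}\varphi(z)\,dz .
\end{align}

Let $f_N$ be the density of $F^N$. We claim that
\begin{align}\label{dens}
\int_{\mathcal Y}|f_N(\Theta(y))-f_N(y)|\,dy\le C\delta .
\end{align}
It is enough to prove this for smooth positive $f$. Indeed, convolution with a narrow Gaussian density does not increase $I(F)$ and approximates $f$ in $L^1$, and \eqref{area} allows passage to the limit.

Take $i=1$ for $\lambda<1$ and $i=2$ for $\lambda>1$. By \eqref{path}, the velocity of $z=\Psi_{\lambda,H}(y)$ is
$$\frac{\partial z}{\partial\lambda}=(-1)^i(I-\lambda_iHL_i)^{-1}HU_i(z)=(-1)^i\sum_{j\ge0}\lambda_i^j(HL_i)^jHU_i(z).$$
Expand $H$ in the $dq$ matrix units. The $j$th term becomes a linear combination, with coefficients bounded by $K^{j+1}$, of $(dq)^{j+1}$ vector fields
$$W(z)=E_jL_i\cdots E_1L_iE_0U_i(z),$$
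where $E_0,\ldots,E_j$ are matrix units. These fields do not depend on $H$.

Stop $U_i$ by setting a component to zero whenever the sum of squares up to and including it exceeds $4\delta^2$. The resulting field $\bar W$ is predictable, equals $W$ on $\mathcal Z$, and satisfies $|\bar W|\le2\delta^{j+1}$. The scores $(\nabla f/f)(Y_t)$ are independent with mean zero. Orthogonality of martingale differences therefore gives
$$\int_{\mathcal Z}|W^T\nabla f_N|\le\E\Big|\sum_t\bar W_t(Y)^T\frac{\nabla f}f(Y_t)\Big|\le2\delta^{j+1}I(F)^{1/2}.$$
Write $f_N(\Theta(y))-f_N(y)$ as an integral over $\lambda$ and apply \eqref{area}. The left side of \eqref{dens} is then at most
$$4(1+C\delta)I(F)^{1/2}\sum_{j\ge0}(dqK\delta)^{j+1}\le C\delta .$$
The lemma follows from \eqref{dens} and from \eqref{area} with $\varphi=1_Df_N$.
\end{proof}

We can now show that a single unstable series yields many nearly independent copies of a shorter one. In the next theorem, probability refers to the data and the resampling together.

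\begin{theorem}\label{T1}
Assume A1--A4, and let $km=o(n)$. Then
$$\sup_{\Phi\in\mathcal P_n}\ \sup_{D\ \mathrm{Borel}}\big|P\big((X^{*1},\ldots,X^{*k})\in D\big)-Q_m^{\otimes k}(D)\big|\to0 .$$
Moreover, $\sum_{t\le m}|(\hat\Phi-\Phi)x_t^*|^2=o_P(1)$.
\end{theorem}
\begin{proof}
Fix $\gamma>0$, and take $b,K,\Omega$ from Proposition \ref{P1}. Put $N=km$ and $\delta=(N/n)^{1/4}$. Condition on $J_1,\ldots,J_N$ and on the innovations at the unselected times. Then $Y=(\epsilon_{J_1},\ldots,\epsilon_{J_N})$ has law $F^N$.

For $y\in(\R^d)^N$, let $\epsilon(y)$ be the full innovation sequence with $y$ inserted at the selected times. Let $y^{(1)},\ldots,y^{(k)}$ be the blocks of $y$, and let $\Gamma_0$ be the matrix $\Gamma$ computed from $\epsilon(0)$. Define
$$U_1(y)_j=\Gamma_0^{-1/2}x_{J_j}(\epsilon(y)),\qquad U_2(y)_{(i-1)m+t}=\Gamma_0^{-1/2}x_t(y^{(i)}).$$
The map $U_1$ is predictable in the order of time, and $U_2$ in the order of drawing. By \eqref{three} and $\Gamma_0\succeq R_n$, their linear parts have squared norm at most $CN/n$, which is less than $\delta^2$ for large $n$. Let
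$$\mathcal Y=\{y:\ \epsilon(y)\in\Omega,\ \text{no $y_j$ is large},\ |U_1(y)|\le\delta,\ |U_2(y)|\le\delta\}.$$
All sequences $\epsilon(y)$ with $y\in\mathcal Y$ have the same large part, and for them $\Gamma=\Gamma_0$. By Proposition \ref{P1}, the map $y\mapsto\hat H(\epsilon(y))$ satisfies the hypotheses of Lemma \ref{L4}.

We next bound the unconditional probability that $Y\notin\mathcal Y$. Some $Y_j$ is large with probability at most $CN/n$. Given $\epsilon\in\Omega$, the sum $\sum_j|u_{J_j}|^2$ has mean at most $KN/n$, and it equals $|U_1(Y)|^2$ when no $Y_j$ is large. The last bound in \eqref{three} gives $\E[|U_2(Y)|^2;\text{ no $Y_j$ is large}]\le CN/n$. Hence
$$P(Y\notin\mathcal Y)\le\gamma+C\sqrt{N/n}.$$

Let $\eta\in(\R^d)^N$ list the vectors $X_t^*-\Phi x_t^*$ over all $k$ series. The bootstrap series are then the output of the \emph{true} recursion driven by the blocks of $\eta$. On the event $Y\in\mathcal Y$, the selected residuals are $Y-\hat HU_1(Y)$, and the vectors $(\hat\Phi-\Phi)x_t^*$ form $\hat HU_2(\eta)$. Thus
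$$\eta-\hat HU_2(\eta)=Y-\hat HU_1(Y),$$
that is, $\eta=\Theta(Y)$. Lemma \ref{L4} gives $P(\eta\in D)\le F^N(D)+\gamma+o(1)$, uniformly in $D$ and $\Phi$. Passing to complements and letting $\gamma\to0$ proves the first assertion. On the same event $\eta\in\mathcal Z$, so $|\hat HU_2(\eta)|\le2K\delta$. This proves the second.
\end{proof}

The conditional statement follows.

\begin{theorem}\label{T2}
Assume A1--A4, and let $m=o(n)$. Fix $V\ge1$, and let $\mathcal D_n$ be a countable class of Borel subsets of $(\R^d)^m$ with VC dimension at most $V$. Then
$$\Delta_n=\sup_{D\in\mathcal D_n}|P^*(X^*\in D)-Q_m(D)|=O_P\big(\sqrt{m/n}\big),$$
uniformly over $\Phi\in\mathcal P_n$ and over the classes $\mathcal D_n$. In particular, \eqref{main} holds.
\end{theorem}
\begin{proof}
Suppose not. Then, along a subsequence and for suitable $\Phi$ and $\mathcal D_n$, there are $\gamma>0$ and $K_n\to\infty$ with
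\begin{align}\label{contra}
P\big(\Delta_n>K_n\sqrt{m/n}\big)\ge\gamma .
\end{align}
Necessarily $K_n\le\sqrt{n/m}$. Put $k=[n/(mK_n)]$, so that $k\to\infty$ and $km=o(n)$. Let $P_k$ be the empirical measure of $X^{*1},\ldots,X^{*k}$. By Theorem \ref{T1} and \eqref{VC},
$$\sup_{D\in\mathcal D_n}|P_k(D)-Q_m(D)|=O_P(k^{-1/2}).$$

Choose $\hat D\in\mathcal D_n$, as a function of the data, with $|P^*(X^*\in\hat D)-Q_m(\hat D)|\ge\Delta_n/2$. Given the data, $P_k(\hat D)$ has mean $P^*(X^*\in\hat D)$. Two of the series are conditionally independent given their index sets. These sets form a uniformly chosen edge of the Kneser graph, which joins disjoint $m$-subsets of $\{1,\ldots,n\}$. For $n>2m$, the random walk on this graph has nontrivial eigenvalues
$$(-1)^j\binom{n-m-j}{m-j}\Big/\binom{n-m}m,\qquad j=1,\ldots,m$$
(Lov\'asz, 1979). All have modulus at most $m/(n-m)$. Therefore
$$\operatorname{Var}^*P_k(\hat D)\le\frac1{4k}+\frac m{4(n-m)}\le\frac1k .$$
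It follows that $\Delta_n=O_P(k^{-1/2})=O_P(\sqrt{K_nm/n})$, which contradicts \eqref{contra}. For \eqref{main}, take the nested sets $\{T_m\le x\}$ with $x$ rational.
\end{proof}

Thus the bootstrap reproduces the limit law of any statistic that has one. The next corollary allows the usual recentering at $\hat\Phi$.

\begin{corollary}\label{C1}
Assume A1--A4. Fix a non-explosive $\Phi$, and let $m\to\infty$ with $m=o(n)$. Let $\tilde\Phi_n$ be any estimator. Let $D_n$ be $q\times q$ matrices, deterministic or computed from the sample, with $G_n^{-1/2}D_n=O_P(1)$. If $(\tilde\Phi_n-\Phi)D_n\overset d\to\Xi$, then
$$(\tilde\Phi_m^*-\hat\Phi)D_m^*\overset d\to\Xi\quad\text{in probability},$$
where the starred quantities are computed from $X^*$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{T2} to the inverse images of rational orthants under the statistic $(\tilde\Phi_m-\Phi)D_m$. This gives the conclusion with $\Phi$ in place of $\hat\Phi$. By the two assertions of Theorem \ref{T1},
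$$(\hat\Phi-\Phi)D_m^*=\big[(\hat\Phi-\Phi)(G_m^*)^{1/2}\big]\big[(G_m^*)^{-1/2}D_m^*\big]=o_P(1)O_P(1),$$
so the change of centering is negligible.
\end{proof}

The condition on $D_n$ holds whenever $D_n^{-1}G_n(D_n^T)^{-1}$ has an almost surely nonsingular limit in distribution. The double unit root of Sohrabi and Zarepour (2016) is the case
$$D_n=a_n\begin{pmatrix}n^{1/2}&n^{3/2}\\0&n^{3/2}\end{pmatrix},$$
where $a_n$ are the stable norming constants. Further real, complex or stationary roots need no new bootstrap argument. The choice $D_n=G_n^{1/2}$ is also allowed, and it requires no knowledge of the roots or the tails.

Theorem \ref{T2} concerns the distribution at sample size $m$. As with all subsampling methods, the passage from $m$ to $n$ uses the existence of a limit, and that step need not be uniform in $\Phi$ (Andrews and Guggenberger, 2010).

\section{Optimality of the Rate and Necessity of Finite Fisher Information}
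No procedure improves the rate in Theorem \ref{T2} or removes the condition $m=o(n)$, even when $\Phi$ is known.

\begin{proposition}\label{P2}
Let $F$ be symmetric and satisfy A1, and let $1\le m\le n$. There are symmetric laws $F_n$ satisfying A1, and Borel sets $B_n$, with the following property. No estimator of $P((X_1,\ldots,X_m)\in B_n)$ based on $X_1,\ldots,X_n$ has error $o_P(\sqrt{m/n})$ under both $F$ and $F_n$.
\end{proposition}
\begin{proof}
Take a smooth even function $\chi$, bounded together with its gradient, such that $\int\chi\,dF=0$ and $\int\chi^2dF=1$. For large $n$ put $dF_n=(1+n^{-1/2}\chi)dF$. Let $Z_j$ be the likelihood ratio of $j$ innovations. Under $F$,
$$\E\Big(Z_j-1-n^{-1/2}\sum_{t\le j}\chi(\epsilon_t)\Big)^2=(1+1/n)^j-1-j/n\le(j/n)^2$$
for $j\le n$, while $\E|\sum_{t\le j}\chi(\epsilon_t)|\ge c\sqrt j$. Hence $\E|Z_j-1|\ge c\sqrt{j/n}-j/n$. The left side is nondecreasing in $j$, so $\E|Z_m-1|\ge c'\sqrt{m/n}$ for all $m\le n$.

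The path determines the innovations, so we may take $B_n=\{Z_m>1\}$. Its probabilities under $F$ and $F_n$ differ by at least $c'\sqrt{m/n}/2$. On the other hand, $\E Z_n^2\le e$, so a quantity that is $o_P(1)$ under $F$ is also $o_P(1)$ under $F_n$. An estimator with error $o_P(\sqrt{m/n})$ under $F$ therefore stays within $o_P(\sqrt{m/n})$ of the wrong value under $F_n$.
\end{proof}

Finally we return to the classical setting of a symmetric stable domain of attraction. There the validity of the bootstrap for all statistics is decided by the smoothness of $F$, whatever the tail index. It holds for symmetric stable laws and fails for the two-sided Pareto density $\frac\alpha2|x|^{-\alpha-1}1(|x|\ge1)$.

\begin{theorem}\label{T3}
Let $d=p=1$ and $\Phi=1$. Let $F$ be symmetric and in the domain of attraction of a stable law with index $0<\alpha<2$, and assume A3 and A4. Then
$$P^*(X^*\in B_n)-Q_m(B_n)\overset P\to0$$
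for every $m=o(n)$ and all Borel sets $B_n$ if and only if A1 holds. If A1 fails, there are $m\to\infty$ with $m=o(n)$, and sets $B_n$, such that $Q_m(B_n)\to1$ and $P^*(X^*\in B_n)\overset P\to0$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{T2}. By Huber (1981, Chapter 4, Theorem 4.2), A1 holds exactly when $(\int\chi'dF)^2/\int\chi^2dF$ is bounded over compactly supported $C^1$ functions $\chi$ with $\int\chi^2dF>0$. Suppose that A1 fails. After smoothing, and for $j=j_n\to\infty$ slowly enough, we can find $\chi=\chi_n$ with
$$\int\chi^2dF\le1,\qquad \mu_n=\int\chi'dF\ge j,\qquad \max(j,\sup|\chi'|,\sup|\chi''|)\le\log n .$$
Put $m=[n/j]$ and
$$T=m^{-1/2}\sum_{t=1}^m\Big\{\chi(X_t-X_{t-1})-\int\chi\,dF\Big\},\qquad B_n=\{|T|\le j^{1/4}\}.$$
Since $\E T^2\le1$, we have $Q_m(B_n)\to1$.

Let $a_n=n^{1/\alpha+o(1)}$ be the stable norming constants. By the functional limit theorem, $\max_{t\le n}|X_t|=O_P(a_n)$, and $(na_n)^{-1}\sum_tX_{t-1}$ has a nondegenerate stable limit. By Knight (1989), $\sqrt n\,a_n(\hat\Phi-1)$ converges in distribution to a mixed normal law with almost surely positive variance. Neither limit has an atom at zero.

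The variables $Y_t=\epsilon_{J_t}$ are i.i.d.\ with law $F$, and
$$X_t^*-X_{t-1}^*=Y_t+r_t,\qquad r_t=(\hat\Phi-1)(X_{t-1}^*-X_{J_t-1}).$$
The partial sums of the $Y_t$ are uniformly $O_P(a_m)=o_P(a_n)$, and $n|\hat\Phi-1|=o_P(1)$. Summing the last display therefore gives $\max_t|X_t^*|=o_P(a_n)$, and then $\max_t|r_t|=O_P(n^{-1/2})$. By Taylor's formula,
\begin{align}\label{taylor}
T^*=\mu_nm^{-1/2}\sum_{t\le m}r_t+m^{-1/2}\sum_{t\le m}\{\chi'(Y_t)-\mu_n\}r_t+O_P(1).
\end{align}

The partial sums of $\chi'(Y_t)-\mu_n$ are uniformly $O_P(\sqrt m\log n)$, whether they are taken in the order of drawing or in the order of time. The paths $X$ and $X^*$ both have total variation at most $\sum_{t\le n}|\epsilon_t|+O_P(\sqrt n)$. This is $O_P(n^s)$ for every $s>\max(1,1/\alpha)$. Summation by parts, applied separately to the two parts of $r_t$, shows that the second term of \eqref{taylor} is $O_P(n^{s-1/2}a_n^{-1}\log n)$. Since $\alpha<2$, we can take $s<1/2+1/\alpha$, and this term is then $o_P(1)$.

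The sample mean $m^{-1}\sum_tX_{J_t-1}$ differs from $n^{-1}\sum_tX_{t-1}$ by $O_P(a_n/\sqrt m)$. Hence the first term of \eqref{taylor} equals
$$-\mu_n\sqrt{m/n}\;\cdot\;\sqrt n\,a_n(\hat\Phi-1)\;\cdot\;\Big\{\frac1{na_n}\sum_{t=1}^nX_{t-1}+o_P(1)\Big\}.$$
The last two factors are bounded away from zero in probability, and $\mu_n\sqrt{m/n}\ge\sqrt{j/2}$. Thus $P(|T^*|\le j^{1/4})\to0$, and so $P^*(X^*\in B_n)\to0$ in probability.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.

Andrews, D.W.K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26.

Barigozzi, M., Cavaliere, G. and Trapani, L. (2021). Inference in heavy-tailed non-stationary multivariate time series. arXiv:2107.13894.

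Bickel, P.J., G\"otze, F. and van Zwet, W.R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statist. Sinica} 7.

Caner, M. (1998). Tests for cointegration with infinite variance errors. \emph{J. Econometrics} 86.

Chan, N.H. and Wei, C.Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16.

Chan, N.H. and Zhang, R.M. (2012). Non-stationary autoregressive processes with infinite variance. \emph{J. Time Ser. Anal.} 33.

Chen, X., Kane, D.M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. \emph{Proc. FOCS}.

Datta, S. (1996). On asymptotic properties of bootstrap for AR(1) processes. \emph{J. Statist. Plann. Inference} 53.

Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40.

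Davis, R.A. and Wu, W. (1997). Bootstrapping M-estimates in regression and autoregression with infinite variance. \emph{Statist. Sinica} 7.

Dudley, R.M., Sidenko, S. and Wang, Z. (2009). Differentiability of $t$-functionals of location and scatter. \emph{Ann. Statist.} 37.

Heimann, G. and Kreiss, J.-P. (1996). Bootstrapping general first order autoregression. \emph{Statist. Probab. Lett.} 30.

Huber, P.J. (1981). \emph{Robust Statistics}. Wiley.

Jach, A. and Kokoszka, P. (2004). Subsampling unit root tests for heavy-tailed observations. \emph{Methodol. Comput. Appl. Probab.} 6.

Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. \emph{Canad. J. Statist.} 17.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}

Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25.

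Moreno, M. and Romo, J. (2012). Unit root bootstrap tests under infinite variance. \emph{J. Time Ser. Anal.} 33.

Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.} 15.

Romano, J.P. and Wolf, M. (2001). Subsampling intervals in autoregressive models with linear time trend. \emph{Econometrica} 69.

She, R. and Ling, S. (2020). Inference in heavy-tailed vector error correction models. \emph{J. Econometrics} 214.

Simchowitz, M., Mania, H., Tu, S., Jordan, M.I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Proc. COLT}.

Sohrabi, M. and Zarepour, M. (2015). Asymptotic theory for M-estimates in unstable AR($p$) processes with infinite variance innovations. arXiv:1506.05830.

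Sohrabi, M. and Zarepour, M. (2016). A note on bootstrapping M-estimates from unstable AR(2) process with infinite variance innovations. arXiv:1603.02665.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zarepour, M. and Knight, K. (1999). Bootstrapping unstable first order autoregressive process with errors in the domain of attraction of stable law. \emph{Stochastic Models} 15.
\endgroup

\end{document}
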